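\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\Op}{\Oh_{\pr}}
\newcommand{\op}{\oh_{\pr}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\Nc}{\mathscr{N}}
\newcommand{\Xc}{\mathscr{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supf}{\sup_{f\in\Fc}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\var}{\operatorname{var}}

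\title{Optimal rate and exact asymptotics for ordinary least squares\\ with infinitely many response functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Vapnik--Chervonenkis class of response functions, all fitted by ordinary least squares on one random design with a growing number of features. Plassier, Portier and Segers bounded the largest excess prediction risk over such a class. Under their conditions, we obtain a rate that is never slower and can be faster by a power of the sample size, and we prove a matching lower bound. In a range much larger than that of their simplified rate, we also find an asymptotic equivalent of the worst-case excess risk for every class and every feature map: it is the squared supremum of an explicit Gaussian process, divided by the sample size. The results come with two-sided finite-sample bounds, an extension to unbounded responses and features, and an application to control variates.
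\end{abstract}

\section{Introduction}

\paragraph{Context.}
Least squares is a convenient way to build many surrogate models at once, since the design is drawn and factorized only once. All the fitted models then depend on the same sample, and a guarantee for each of them does not control the worst of them. \citet{pps} studied this loss when the family of responses is infinite. The present paper determines its size.

\paragraph{Framework.}
Let $X_1,\ldots,X_n$ be independent with law $P$, let $\Fc$ be a class of real functions, and let $h_n$ be a feature map of dimension $d_n$. Each $f\in\Fc$ is regressed on $h_n$, and $R_n$ denotes the largest excess prediction risk over $\Fc$. Write $\eps_{n,f}$ for the residual of the $L^2(P)$-projection of $f$ on the features and $q_n=h_n^\T P(h_nh_n^\T)^{-1}h_n$ for the leverage function. Put
\begin{equation}\label{eq:param}
M_n=\supf\ninf{\eps_{n,f}},\qquad \gamma_n^2=\supf P(q_n\eps_{n,f}^2),\qquad L_n^2=M_n^2\ninf{q_n}.
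\end{equation}
Suppose in this introduction that $M_n$ decays at most polynomially. For a bounded Vapnik--Chervonenkis (VC) class, and under a growth condition on $q_n$, \citet[Theorem~1 and Corollary~1]{pps} prove that
\begin{equation}\label{eq:old}
R_n=\Op\left(\gamma_n^2\,\frac{\log n}{n}+L_n^2\Big(\frac{\log n}{n}\Big)^{3/2}\right).
\end{equation}
To our knowledge, this is the best bound available for the problem.

\paragraph{Optimal rate and asymptotic equivalent.}
Under the same conditions, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
R_n=\Op\left(\frac{\gamma_n^2+s_n^2\log n}{n}+\frac{L_n^2}{k_n^2}\Big(\frac{\log n}{n}\Big)^{2}\right).
\end{equation}
Here $s_n^2\le\gamma_n^2$ is a largest eigenvalue where $\gamma_n^2$ is a trace, and $k_n\ge1$ is an explicit logarithmic factor. Theorem~\ref{thm:lower} shows that this rate is attained, whatever the speed at which $\gamma_n/L_n$ tends to zero.

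We also describe each individual problem. Let $W_n$ be the supremum over $\Fc$ of the norm of the Gaussian process with the same covariance as the whitened least-squares score. If $L_n\log n=\oh(\sqrt n\,\E W_n)$, then
\[
R_n=\{1+\op(1)\}\,\tilde W_n^2/n
\]
for a copy $\tilde W_n$ of $W_n$. The hypothesis holds as soon as $L_n^2/\gamma_n^2=\oh(n/\log^2n)$, whereas the first term in \eqref{eq:old} dominates only if $L_n^2/\gamma_n^2=\Oh(\sqrt{n/\log n})$. For instance, when indicators of half-lines are fitted by a histogram with $n^{0.9}$ cells, the bound \eqref{eq:old} exceeds $n^{-0.6}$, while $R_n$ is equivalent to $0.45\,(\log n)/n$. In other cases, $R_n$ is equivalent to $\gamma_n^2/n$, so that uniformity costs nothing at first order.

\paragraph{Related results.}
For one response, least squares with random design is analysed by \citet{hsu}, \citet{oliveira} and \citet{mourtada}, among others, and \citet{saumard} finds an asymptotic equivalent of the excess risk for localized bases. For a continuum of quantile regressions, \citet{belloni} couple the coefficient process with a Gaussian one when the dimension is a small power of $n$.

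Gaussian approximation of maxima and suprema is treated by \citet{cck13,cck16} and recently by \citet{cckk}; expected suprema are compared by \citet{talagrand} and \citet{sharma}. These results concern real-valued processes. To use them here, one would write the Euclidean norm as a supremum over the unit sphere, whose entropy is of order $d_n$. \citet{giessing} gives entropy-free bounds in Kolmogorov distance, which involve a lower bound on the variance of the Gaussian supremum. Our comparison works with the Euclidean norm directly, and its error involves the entropy of the responses but not that of the sphere. The techniques it borrows are credited in Section~\ref{sec:sketch}.

\paragraph{Paper outline.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} describes the main steps of the argument. Section~\ref{sec:MC} treats control variates. Complete proofs are in the appendices.

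\section{Least squares with many responses}\label{sec:setup}

\paragraph{Linear model and estimator.}
Let $\Fc$ be a countable class of square-integrable functions on a probability space $(\Xc,\mathscr A,P)$. The feature map $h_n:\Xc\to\reals^{d_n}$ has a finite, invertible Gram matrix $P(h_nh_n^\T)$. The prediction risk $L_f(b)=P[(f-h_n^\T b)^2]$ is minimal at $\beta_{n,f}$, and $\eps_{n,f}=f-h_n^\T\beta_{n,f}$. The estimator $\hat\beta_{n,f}$ minimizes the same criterion with the empirical distribution $P_n$ in place of $P$; if it is not unique, we take the solution of least norm.

\paragraph{Worst-case excess prediction risk.}
We study
\[
R_n=\supf\{L_f(\hat\beta_{n,f})-L_f(\beta_{n,f})\}.
\]
Write $|\cdot|$ for the Euclidean norm. Define the whitened features and the score by
\[
\hbar_n=P(h_nh_n^\T)^{-1/2}h_n,\qquad \xi_{n,f}=\hbar_n\eps_{n,f}.
\]
Then $q_n=|\hbar_n|^2$, $P(q_n)=d_n$, $P(\xi_{n,f})=0$ and $|\xi_{n,f}|\le L_n$. Let $\lambda_n^-$ and $\lambda_n^+$ be the smallest and largest eigenvalues of $P_n(\hbar_n\hbar_n^\T)$, and let $\G_n=\sqrt n(P_n-P)$. The excess risk of $f$ is $|z|^2$ with $z=P(h_nh_n^\T)^{1/2}(\hat\beta_{n,f}-\beta_{n,f})$, and the normal equations read $P_n(\hbar_n\hbar_n^\T)z=P_n(\xi_{n,f})$. Hence
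\begin{equation}\label{eq:sandwich}
\lambda_n^-\sqrt{nR_n}\le Z_n\le\lambda_n^+\sqrt{nR_n},\qquad\text{where}\quad Z_n=\supf|\G_n\xi_{n,f}|.
\end{equation}
The left inequality is also the starting point of \citet{pps}.

\paragraph{Gaussian counterpart.}
Let $\G$ be the centered Gaussian process on $L^2(P)$ with covariance $P(gg')-P(g)P(g')$. It acts on vector-valued functions coordinate by coordinate. Set
\[
W_n=\supf|\G\xi_{n,f}|,\qquad w_n=\E W_n,\qquad s_n^2=\supf\,\sup_{|u|=1}P[(u^\T\xi_{n,f})^2].
\]
We always have $s_n\le\gamma_n$ and $s_n\le M_n$, and $s_n^2$ can be as small as $\gamma_n^2/d_n$.

\section{Optimal rate of the worst-case excess prediction risk}\label{sec:main}

\subsection{Notation}

Limits are taken as $n\to\infty$, with $P$ and $\Fc$ fixed. We write $a_n\asymp b_n$ if the ratio stays between two positive constants, and $a_n\sim b_n$ if it tends to one. Maximum, minimum and positive part are denoted by $\vee$, $\wedge$ and $(\cdot)_+$. The letter $C$ stands for a universal constant that may change from line to line.

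For a class $\Sc$ of real or vector-valued functions and a probability measure $Q$, an $r$-net is a subset of $\Sc$ that comes within distance $r$ of every member of $\Sc$ for the seminorm $\|g\|_Q=\{Q(|g|^2)\}^{1/2}$. The least size of an $r$-net is $\Nc(\Sc,Q,r)$.

\subsection{Conditions}

The three conditions are those of \citet{pps}.

\begin{condition}\label{cond:q}
Either (a) $P(q_n^2)=\oh(n)$ and $\log\ninf{q_n}=\Oh(\log n)$, or (b) $\ninf{q_n}\log(2d_n)=\oh(n)$.
\end{condition}

\begin{condition}\label{cond:F}
The countable class $\Fc$ has an envelope $F$ with $\ninf F<\infty$.
\end{condition}

\begin{condition}\label{cond:VC}
There are $v,A\ge1$ such that $\Nc(\Fc,Q,\eta\|F\|_Q)\le(A/\eta)^v$ for all $\eta\in(0,1]$ and all probability measures $Q$ with $\|F\|_Q<\infty$.
\end{condition}

Requiring nets to lie in the class, as we do, at most doubles $A$.

\subsection{Main result}

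We leave aside the trivial case $M_n=0$. For $n\ge3$, put
\[
\ell_n=\log n+(\log M_n^{-1})_+,\qquad k_n=\ell_n\wedge\log\left(e+\frac{L_n^2\ell_n}{n\gamma_n^2}\right),
\]
with $k_n=\ell_n$ if $\gamma_n=0$. Note that $1\le k_n\le\ell_n$.

\begin{theorem}[Rate and asymptotic equivalent]\label{thm:main}
Assume Conditions~\ref{cond:q}, \ref{cond:F} and~\ref{cond:VC}.
\begin{enumerate}[(i)]
\item We have $R_n=\Op(\rho_n\wedge L_n^2)$, where
\[
\rho_n=\frac{\gamma_n^2+s_n^2\ell_n}{n}+\left(\frac{L_n\ell_n}{nk_n}\right)^2 .
\]
\item If $L_n\ell_n=\oh(\sqrt n\,w_n)$, there are random variables $\tilde W_n$ distributed as $W_n$, on an extension of the probability space, such that
\[
R_n=\{1+\op(1)\}\,\tilde W_n^2/n .
\]
\end{enumerate}
Moreover, $\var(W_n)\le s_n^2$ and
\begin{equation}\label{eq:w}
\sqrt{2/\pi}\,\gamma_n\le w_n\le\gamma_n+\Oh\big(s_n\sqrt{\ell_n}+L_n\ell_n/\sqrt n\big).
\end{equation}
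\end{theorem}

The general rate in \citet[Theorem~1]{pps} is at least $(\gamma_n^2r_n)\vee(L_n^2r_n^{3/2})$, where $r_n\asymp1\wedge\{\ell_n^{3/2}/(n\sqrt{\log n})\}$. Since $1\wedge(\ell_n/n)=\Oh(r_n)$, part~(i) implies that theorem in all cases.

\begin{corollary}[Simplified equivalents]\label{cor:simple}
Assume Conditions~\ref{cond:q}, \ref{cond:F} and~\ref{cond:VC}. If $s_n+L_n\ell_n/\sqrt n=\oh(w_n)$, then $R_n=\{1+\op(1)\}w_n^2/n$. If $s_n^2\ell_n+L_n^2\ell_n^2/n=\oh(\gamma_n^2)$, then $R_n=\{1+\op(1)\}\gamma_n^2/n$.
\end{corollary}

The next result shows that the rate cannot be lowered under these conditions. Both the ratio $\gamma_n/L_n$ and the size of $\ell_n$ may be prescribed.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $0<p_n\to0$ and $\log n\le\ell_n^*=\oh(n)$. There are a class $\Fc$ on $[0,1)$ and histogram feature maps $h_n$ that satisfy Conditions~\ref{cond:q}, \ref{cond:F} and~\ref{cond:VC} for the uniform law and such that, along a subsequence,
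\[
\gamma_n^2/L_n^2\sim p_n,\qquad s_n=\gamma_n,\qquad \ell_n\asymp\ell_n^*,\qquad \pr(R_n\ge c\rho_n)\to1,
\]
where $c>0$ is a universal constant.
\end{theorem}

The same construction shows that the conclusion of Theorem~\ref{thm:main}(ii) can fail when $L_n\ell_n/(\sqrt n\,w_n)$ tends to infinity, however slowly; see the end of Appendix~\ref{app:lower}.

\paragraph{An example in which uniformity costs a logarithm.}
Let $P$ be uniform on $[0,1)$, let $\Fc$ consist of the indicators of $[0,y)$ for rational $y$, and let $h_n$ consist of the indicators of $d_n$ equal cells. Then $q_n\equiv d_n$, $M_n=1$ and $\gamma_n^2=s_n^2=1/4$. The residual of $\one_{[0,y)}$ lives on the cell containing $y$, and $W_n$ is the largest of the supremum norms of $d_n$ independent Brownian bridges. Each of these norms has tail equivalent to $2e^{-2x^2}$, so $w_n^2\sim\frac12\log d_n$ if $d_n\to\infty$. If also $d_n\log d_n=\oh(n)$, then $d_n\log^2n=\oh(n\log d_n)$, as is seen by separating $d_n\le\sqrt n$ from $d_n>\sqrt n$. Corollary~\ref{cor:simple} gives
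\[
R_n=\{1+\op(1)\}\,\frac{\log d_n}{2n}
\]
for every divergent sequence $d_n$ allowed by Condition~\ref{cond:q}.

\paragraph{An example in which uniformity is free.}
With the same $P$, take the rational translates of the Weierstrass function $\sum_{j\ge0}2^{-j\alpha}\cos(2^{j+1}\pi x)$, where $0<\alpha<1$. This function is $\alpha$-H\"older, so Condition~\ref{cond:VC} holds with $v=1/\alpha$. Use the trigonometric basis of degree $m_n$, for which $q_n\equiv d_n=2m_n+1$. Every residual has second moment $\sigma_n^2=\frac12\sum_{2^j>m_n}4^{-j\alpha}$, and $s_n\le M_n\asymp\sigma_n$, while $\gamma_n^2=d_n\sigma_n^2$. If $\log n=\oh(d_n)$ and $d_n\log d_n=\oh(n)$, then $R_n=\{1+\op(1)\}d_n\sigma_n^2/n$. The bound \eqref{eq:old} is larger by a factor $\log n$.

\subsection{Finite samples and weaker conditions}

The Gaussian description has a finite-sample form that needs none of the three conditions. The size of the class enters through one number.

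\begin{definition}[Entropy level]\label{def:level}
Let $\Sc$ be a class of vector-valued functions bounded in norm by $\Lambda>0$. Put
\[
N(u)=\sup_Q\Nc(\Sc,Q,u\Lambda),\qquad J(\eta)=\int_0^\eta\sqrt{1+\log N(u)}\,du .
\]
A number $H>0$ is an entropy level of $(\Sc,\Lambda)$ at sample size $n$ if $J(\sqrt{H/n})\le H/\sqrt n$.
\end{definition}

\begin{theorem}[Two-sided finite-sample bound]\label{thm:finite}
Suppose that $\Sc_n=\{\xi_{n,f}:f\in\Fc\}$ is bounded in norm by $\Lambda$ and has entropy level $H$. For $\delta\in(0,1]$ and $x>0$, put
\[
D=\delta w_n+s_n\sqrt{2x}+\frac{C\Lambda(H+x)}{\delta\sqrt n}.
\]
With probability at least $1-2e^{-x}$, we have $\lambda_n^-\sqrt{nR_n}\le w_n+D$ and $\lambda_n^+\sqrt{nR_n}\ge w_n-D$.
\end{theorem}

For VC classes, Lemma~\ref{lem:cover} gives an explicit logarithmic $H$. Larger classes are covered too: if $\log N(u)=\Oh(u^{-p})$ with $0<p<2$, one can take $H$ of order $n^{p/(p+2)}$. Boundedness can be dropped as well.

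\begin{corollary}[Unbounded responses and features]\label{cor:unbounded}
Suppose that Condition~\ref{cond:VC} holds for an envelope $F\in L^2(P)$, that $\gamma_n<\infty$, and that $1/\lambda_n^-=\Op(1)$. Let $\Lambda_n>0$ satisfy $nP(\supf|\xi_{n,f}|>\Lambda_n)\to0$, and put $\ell_n'=\log n+(\log\Lambda_n^{-1})_+$. Then
\[
R_n=\Op\left(\frac{\gamma_n^2+s_n^2\ell_n'}{n}+\Big(\frac{\Lambda_n\ell_n'}{n}\Big)^2\right).
\]
\end{corollary}

The hypothesis on $\lambda_n^-$ holds if $P(q_n^2)=\oh(n)$. Under moment or small-ball assumptions on the features, it also holds with $d_n$ proportional to $n$ \citep{oliveira,mourtada}.

\section{Sketch of proof of Theorem~\ref{thm:main}}\label{sec:sketch}

Under Condition~\ref{cond:q}, both eigenvalues in \eqref{eq:sandwich} tend to one, so it suffices to study $Z_n$. \citet{pps} expand the squared norm and bound a degenerate U-process. We keep the norm and compare $Z_n$ with $W_n$. The first step concerns finitely many responses. For $x=(x_1,\ldots,x_N)\in(\reals^d)^N$, write $\|x\|=\max_j|x_j|$.

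\begin{proposition}[Maxima of Euclidean norms]\label{prop:finite}
Let $Y_1,\ldots,Y_n$ be independent centered random elements of $(\reals^d)^N$ with $\|Y_i\|\le U$. Let $S$ be their sum and $\Gamma$ a centered Gaussian vector with the same covariance as $S$. For all $\delta\in(0,1]$ and $t\ge0$,
\[
\big|\E(\|S\|\vee t)-\E(\|\Gamma\|\vee t)\big|\le\delta\,\E\|\Gamma\|+12\,U\{1+\log(N+1)\}/\delta .
\]
\end{proposition}

The dimension $d$ does not appear. The proof smooths the maximum and interpolates between $S$ and a Gaussian vector, leaving out one summand at a time, in the manner of \citet{talagrand}, \citet{chatterjee} and \citet{cck13}. We choose a smoothing of $\|\cdot\|$ whose third derivative is controlled by its own Hessian, a property of the kind that \citet{bach} used for the logistic loss. The interpolation error is then absorbed by a slight rescaling of $\Gamma$.

The second step passes to infinite classes. It uses a vector-valued form of the local maximal inequality of \citet{vdvw}.

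\begin{proposition}[Vector-valued empirical processes]\label{prop:process}
Let $\Sc$ be a countable class of measurable functions $\Xc\to\reals^d$, bounded in norm by $\Lambda$, with entropy level $H$. Put $Z=\sup_{\xi\in\Sc}|\G_n\xi|$, $W=\sup_{\xi\in\Sc}|\G\xi|$, $w=\E W$ and $\Delta=\Lambda H/\sqrt n$.
\begin{enumerate}[(a)]
\item For all $\delta\in(0,1]$ and $t\ge0$, we have $|\E(Z\vee t)-\E(W\vee t)|\le\delta w+C\Delta/\delta$.
\item If $P(|\xi|^2)\le\gamma^2$ and $P[(u^\T\xi)^2]\le s^2$ for all $\xi\in\Sc$ and $|u|=1$, then $w\le\gamma+s\sqrt{2H}+C\Delta$.
\item If $\Delta=\oh(w)$ along a sequence of such problems, there are copies $\tilde W$ of $W$, on an extension of the probability space, such that $Z/\tilde W\to1$ in probability.
\end{enumerate}
\end{proposition}

The class $\Sc_n$ has an entropy level of order $\ell_n$. Proposition~\ref{prop:process} therefore gives all of Theorem~\ref{thm:main} except the factor $k_n$. That factor matters only if $n\gamma_n^2\le L_n^2\ell_n$, when the fluctuations are of Poisson type. In this case we draw the sample from a much larger one, a device going back to \citet{devroye}, and apply a Bennett-type inequality in Hilbert space.

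\section{Uniform error of Monte Carlo integration with control variates}\label{sec:MC}

Let $h_n=(1,g_n^\T)^\T$, where the control variates $g_n$ have mean zero. The control variate estimate $\hat\alpha_{n,f}$ of $P(f)$ is the fitted intercept \citep{ps}. \citet[Theorem~3]{pps} bound its error uniformly over $\Fc$ when $\ell_n=\Oh(\log n)$ and $L_n^2=\Oh(\gamma_n^2\sqrt{n/\log n})$. The next result needs neither restriction and also provides an equivalent. Put $W_n^\circ=\supf|\G\eps_{n,f}|$ and $w_n^\circ=\E W_n^\circ$.

\begin{theorem}[Uniform integration error]\label{thm:MC}
Assume Conditions~\ref{cond:q}, \ref{cond:F} and~\ref{cond:VC}, and let $\zeta_n=M_n\ell_n/\sqrt n+\sqrt{d_n\rho_n}$. Then
\[
\sqrt n\,\supf|\hat\alpha_{n,f}-P(f)|=\Op(w_n^\circ+\zeta_n).
\]
If $\zeta_n=\oh(w_n^\circ)$, the left-hand side equals $\{1+\op(1)\}\tilde W_n^\circ$ for copies $\tilde W_n^\circ$ of $W_n^\circ$.
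\end{theorem}

\appendix

\section{Auxiliary lemmas}

The known inequalities (I1)--(I4) are stated in Appendix~\ref{app:quoted}.

\begin{lemma}\label{lem:gram}
If $P(q_n^2)=\oh(n)$ or $\ninf{q_n}\log(2d_n)=\oh(n)$, then $\lambda_n^\pm=1+\op(1)$.
\end{lemma}

\begin{proof}
This is the two-sided form of \citet[Lemma~1]{pps}. In the first case, the expected squared Frobenius norm of $P_n(\hbar_n\hbar_n^\T)-I$ is at most $P(q_n^2)/n$. In the second case, apply (I1).
\end{proof}

The next lemma is a variant of Proposition~1 of \citet{pps}.

\begin{lemma}\label{lem:cover}
Assume Condition~\ref{cond:VC}. Let $K\ge1$ and $\bar F\ge\|F\|_P$, and let $\Xc'$ be a measurable set on which $q_n\le K$ and $F\le\bar F$. For $\Lambda>0$, put $B=A\{e\vee(2K\bar F/\Lambda)\}$. The class $\Sc=\{\xi_{n,f}\one_{\Xc'}:f\in\Fc\}$ satisfies
\begin{equation}\label{eq:cover}
\sup_Q\Nc(\Sc,Q,u\Lambda)\le\{B/(u\wedge1)\}^v,\qquad u>0.
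\end{equation}
Any class bounded by $\Lambda$ that satisfies \eqref{eq:cover} has $J(\eta)\le\eta\{3v\log B+v(\log\eta^{-1})_+\}^{1/2}$ and admits the entropy level $H=3v\log(Bn)$.
\end{lemma}

\begin{proof}
We may suppose that $Q(\Xc')=1$: the case $Q(\Xc')=0$ is trivial, and otherwise conditioning on $\Xc'$ does not decrease distances. Since $\eps_{n,f}=f-\hbar_n^\T P(\hbar_nf)$, the Cauchy--Schwarz and Bessel inequalities give
\[
|\xi_{n,f}-\xi_{n,f'}|\le\sqrt{q_n}\,|f-f'|+q_n\|f-f'\|_P .
\]
With $\bar Q=(P+Q)/2$, it follows that $\|\xi_{n,f}-\xi_{n,f'}\|_Q\le2K\|f-f'\|_{\bar Q}$. As $\|F\|_{\bar Q}\le\bar F$, Condition~\ref{cond:VC} yields \eqref{eq:cover}. The mean of $(\log u^{-1})_+$ over $(0,\eta)$ is at most $1+(\log\eta^{-1})_+$, and $\log B\ge1$, so Jensen's inequality gives the bound on $J$. For $\eta=\sqrt{H/n}\ge n^{-1/2}$, that bound is at most $\eta\sqrt H=H/\sqrt n$.
\end{proof}

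\begin{lemma}\label{lem:chain}
Let $\Dc$ be a countable class of measurable functions $g:\Xc\to\reals^d$ with $|g|\le2$ and $\|g\|_P\le\eta$. Put
\[
J_\Dc(\sigma)=\int_0^\sigma\Big\{1+\log\sup_Q\Nc(\Dc,Q,u)\Big\}^{1/2}du,\qquad \bar\sigma^2=\E\sup_{g\in\Dc}P_n(|g|^2).
\]
Then
\[
\E\sup_{g\in\Dc}|\G g|\le CJ_\Dc(\eta),\qquad
\E\sup_{g\in\Dc}|\G_ng|\le CJ_\Dc(\bar\sigma),\qquad
\bar\sigma^2\le\eta^2+\frac{CJ_\Dc(\bar\sigma)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb X$ be either $\G$, with $Q=P$, or the Rademacher process $g\mapsto n^{-1/2}\sum_i\omega_ig(X_i)$ given the sample, with $Q=P_n$; the $\omega_i$ are independent signs. Minkowski's inequality in $L^{p/2}$, with the Gaussian or Khintchine moment bound in each coordinate, gives $(\E|\mathbb Xg|^p)^{1/p}\le\sqrt p\,\|g\|_Q$ for $p\ge2$. Taking $p=2(1+\log m)$, we get
\[
\E\max_{j\le m}|\mathbb Xg_j|\le C\sqrt{1+\log m}\,\max_{j\le m}\|g_j\|_Q .
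\]
Let $\sigma=\sup_{g\in\Dc}\|g\|_Q$, and let $\pi_jg$ be a point nearest to $g$ in a minimal $2^{-j}\sigma$-net of $\Dc$. The links $\pi_jg-\pi_{j-1}g$ have norm at most $3\cdot2^{-j}\sigma$, and there are at most $\Nc(\Dc,Q,2^{-j}\sigma)^2$ of them. Apply the last display to the roots $\pi_0g$ and to each generation of links. Summing gives $\E\sup_{\Dc}|\mathbb Xg|\le CJ_\Dc(\sigma)$.

This proves the first bound. The second follows by symmetrization and Jensen's inequality, because $J_\Dc$ is increasing and concave. For the third, symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{lt} give
\[
\bar\sigma^2\le\eta^2+\frac Cn\,\E\sup_{g\in\Dc}\Big|\sum_i\omega_i|g(X_i)|\Big|,
\]
since squaring is $4$-Lipschitz on $[0,2]$. The covering numbers of $\{|g|:g\in\Dc\}$ do not exceed those of $\Dc$, so the chaining bound applies again.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}

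\paragraph{Step 1: a smooth maximum with a stable Hessian.}
For $z\in\reals^d$, $x\in(\reals^d)^N$ and $t\ge0$, let
\[
\phi(z)=\sqrt{1+|z|^2},\qquad \Phi(x)=\log\Big(e^t+\sum_{j=1}^Ne^{\phi(x_j)}\Big).
\]
The function $\Phi$ is smooth and convex, its first two derivatives are bounded, and
\begin{equation}\label{eq:approx}
\|x\|\vee t\le\Phi(x)\le(\|x\|\vee t)+1+\log(N+1).
\end{equation}
We claim that, in the order of positive semi-definite matrices,
\begin{equation}\label{eq:stable}
e^{-6\|z\|}\nabla^2\Phi(x)\preceq\nabla^2\Phi(x+z)\preceq e^{6\|z\|}\nabla^2\Phi(x),\qquad x,z\in(\reals^d)^N.
\end{equation}
Fix a direction $y$. For $1\le j\le N$, set
\[
\pi_j=e^{\phi(x_j)-\Phi(x)},\qquad a_j=\nabla\phi(x_j)^\T y_j,\qquad b_j=y_j^\T\nabla^2\phi(x_j)y_j .
\]
Set also $\pi_0=e^{t-\Phi(x)}$ and $a_0=b_0=0$. The $\pi_j$ sum to one. With $\bar a=\sum_j\pi_ja_j$, differentiation gives
\[
y^\T\nabla^2\Phi(x)y=\bar b+V,\qquad \bar b=\sum_{j=0}^N\pi_jb_j,\qquad V=\sum_{j=0}^N\pi_j(a_j-\bar a)^2 .
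\]
Let a dot denote the derivative with respect to $x$ in the direction $z$. We need three bounds.
\begin{itemize}
\item Since $|\nabla\phi|\le1$, we have $|\dot\pi_j|\le2\|z\|\pi_j$.
\item If $x_j^\perp$ is the component of $x_j$ orthogonal to $y_j$, then $b_j=|y_j|^2(1+|x_j^\perp|^2)(1+|x_j|^2)^{-3/2}$. The map $u\mapsto\log(1+|u|^2)$ is $1$-Lipschitz, so $|\dot b_j|\le\frac52\|z\|b_j$.
\item We have $\dot a_j=y_j^\T\nabla^2\phi(x_j)z_j$ and $0\preceq\nabla^2\phi\preceq I$, so $\dot a_j^2\le\|z\|^2b_j$.
\end{itemize}
The first two show that the derivative of $\bar b$ is at most $\frac92\|z\|\bar b$ in absolute value. As $\sum_j\pi_j(a_j-\bar a)=0$, the first and third give
\[
|\dot V|=\Big|\sum_j\dot\pi_j(a_j-\bar a)^2+2\sum_j\pi_j(a_j-\bar a)\dot a_j\Big|
\le2\|z\|V+2\|z\|\sqrt{V\bar b}\le\|z\|(3V+\bar b).
\]
The derivative of $\bar b+V$ is thus at most $6\|z\|(\bar b+V)$ in absolute value. Gr\"onwall's lemma along the segment from $x$ to $x+z$ proves \eqref{eq:stable}.

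\paragraph{Step 2: interpolation.}
The proposition is invariant under a common rescaling of the $Y_i$, $U$ and $t$. We may therefore suppose that $U=\delta/12$. Put $\kappa=6U=\delta/2$. We show that
\begin{equation}\label{eq:compare}
\E\Phi(e^{-\kappa}\Gamma)\le\E\Phi(S)\le\E\Phi(e^{\kappa}\Gamma).
\end{equation}
Take $\Gamma$ independent of the $Y_i$. For $c>0$ and $r\in[0,1]$, let
\[
T=\sqrt r\,S+c\sqrt{1-r}\,\Gamma,\qquad T_i=T-\sqrt r\,Y_i,\qquad \psi(r)=\E\Phi(T).
\]
The function $\psi$ is continuous, and on $(0,1)$,
\[
2\psi'(r)=\frac1{\sqrt r}\sum_i\E[Y_i^\T\nabla\Phi(T)]-\frac c{\sqrt{1-r}}\E[\Gamma^\T\nabla\Phi(T)].
\]
The vector $Y_i$ is centered and independent of $T_i$, so we may subtract $\nabla\Phi(T_i)$ in the $i$th term. We integrate by parts in the Gaussian term. With $\Sigma_i=\E(Y_iY_i^\T)$, this gives
\[
2\psi'(r)=\sum_i\int_0^1\E\big[Y_i^\T\nabla^2\Phi(T_i+u\sqrt r\,Y_i)Y_i\big]\,du-c^2\sum_i\E\operatorname{tr}\{\nabla^2\Phi(T)\Sigma_i\}.
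\]
Let $m_i=\E\operatorname{tr}\{\nabla^2\Phi(T_i)\Sigma_i\}=\E[Y_i^\T\nabla^2\Phi(T_i)Y_i]\ge0$. By \eqref{eq:stable}, the $i$th term of each of the two sums lies in $[e^{-\kappa}m_i,e^\kappa m_i]$. Hence $\psi'\le0$ if $c=e^\kappa$, and $\psi'\ge0$ if $c=e^{-\kappa}$. This proves \eqref{eq:compare}.

\paragraph{Step 3: conclusion.}
Replacing $\Gamma$ by $e^{\pm\kappa}\Gamma$ changes $\|\Gamma\|\vee t$ by at most $(e^\kappa-1)\|\Gamma\|\le\delta\|\Gamma\|$. Combine this with \eqref{eq:approx} and \eqref{eq:compare}, recalling that $12U/\delta=1$. \qed

\section{Proof of Proposition~\ref{prop:process}}

\paragraph{Step 1: reduction to a net.}
By scaling, let $\Lambda=1$. Put $\eta=\sqrt{H/n}$, so that $J(\eta)\le\sqrt n\,\eta^2=\Delta$. Since $J(\eta)\ge\eta\sqrt{1+\log N(\eta)}$, we have $1+\log N(\eta)\le H$. Let $\Sc_0$ be a minimal $\eta$-net of $\Sc$ for $P$, let $\pi\xi\in\Sc_0$ be nearest to $\xi$, and let $\Dc=\{\xi-\pi\xi:\xi\in\Sc\}$. Differences of points of a $u$-net of $\Sc$ approximate $\Dc$ within $2u$. Thus $\Nc(\Dc,Q,4u)\le N(u)^2$ and $J_\Dc\le CJ$.

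Apply Lemma~\ref{lem:chain}. If $\bar\sigma\ge\eta$, concavity gives $J(\bar\sigma)\le(\bar\sigma/\eta)J(\eta)\le\sqrt n\,\eta\bar\sigma$, whence $\bar\sigma^2\le\eta^2+C\eta\bar\sigma$. In all cases, therefore, $\bar\sigma\le C\eta$, and
\begin{equation}\label{eq:osc}
\E\sup_{g\in\Dc}|\G_ng|+\E\sup_{g\in\Dc}|\G g|\le CJ(\eta)\le C\Delta .
\end{equation}

\paragraph{Step 2: parts (a) and (b).}
Apply Proposition~\ref{prop:finite} to $Y_i=n^{-1/2}(\xi(X_i)-P(\xi))_{\xi\in\Sc_0}$, with $U=2/\sqrt n$ and $1+\log(\#\Sc_0+1)\le2H$. By \eqref{eq:osc}, passing from $\Sc_0$ to $\Sc$ changes both suprema by at most $C\Delta$ in $L^1$. This proves (a).

For each $\xi$, we have $\E|\G\xi|\le\gamma$, so (I2) gives $\E e^{\lambda|\G\xi|}\le e^{\lambda\gamma+\lambda^2s^2/2}$ for $\lambda>0$. Summing over $\Sc_0$, applying Jensen's inequality and optimizing in $\lambda$, we get $\E\max_{\Sc_0}|\G\xi|\le\gamma+s\sqrt{2H}$. With \eqref{eq:osc}, this proves (b).

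\paragraph{Step 3: part (c).}
Rescale now so that $w=1$. By (a) with $\delta=\sqrt\Delta$, there is a positive sequence $a\to0$ such that $|\E(Z\vee t)-\E(W\vee t)|\le a^2/2$ for all $t\ge0$. Since $\E(Z\vee t)=t+\int_t^\infty\pr(Z>y)\,dy$, we obtain
\[
\pr(Z>t+a)\le\frac1a\int_t^{t+a}\pr(Z>y)\,dy\le\pr(W>t)+a,
\]
and the same with $Z$ and $W$ exchanged. The quantile functions therefore satisfy
\[
|Q_Z(u)-Q_W(u)|\le a+Q_W(u+a)-Q_W(u-a),\qquad a<u<1-a .
\]
The integral of the right-hand side over $(a,1-\sqrt a-a)$ is at most $a+2aQ_W(1-\sqrt a)$, which is at most $a+2\sqrt a$ by Markov's inequality. On an extension of the probability space, write $Z=Q_Z(\Theta)$ with $\Theta$ uniform on $(0,1)$, and set $\tilde W=Q_W(\Theta)$. Then $Z-\tilde W\to0$ in probability.

It remains to keep $W$ away from zero. Let $s_0^2$ be the supremum of $\var(u^\T\G\xi)$ over $\xi\in\Sc$ and $|u|=1$, and let $0<y\le1/2$. If $s_0^2\le y$, then (I2) and Chebyshev's inequality give $\pr(W\le y)\le4y$. Otherwise, $W$ dominates the absolute value of a centered normal variable of variance at least $y$, and $\pr(W\le y)\le\sqrt y$. Hence $1/\tilde W=\Op(1)$, and $Z/\tilde W\to1$ in probability. \qed

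\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:finite} and of the corollaries}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: entropy.}
By \eqref{eq:sandwich} and Lemma~\ref{lem:gram}, $\sqrt{nR_n}=\{1+\op(1)\}Z_n$ on an event of probability tending to one. Apply Lemma~\ref{lem:cover} with $\Xc'=\Xc$, $K=\ninf{q_n}$, $\bar F=\ninf F$ and $\Lambda=L_n$. Both cases of Condition~\ref{cond:q} give $\log K=\Oh(\log n)$, so $\log B=\Oh(\ell_n)$. Thus $(\Sc_n,L_n)$ has an entropy level $H=\Oh(\ell_n)$, and $J(1)=\Oh(\sqrt{\ell_n})$.

\paragraph{Step 2: the Gaussian regime.}
Part~(ii) is now Proposition~\ref{prop:process}(c). The upper bound in \eqref{eq:w} is Proposition~\ref{prop:process}(b), and the variance bound is (I2). For a centered Gaussian vector $\Gamma$, Jensen's inequality gives $\E|\Gamma|\ge\{\sum_j(\E|\Gamma_j|)^2\}^{1/2}=\{(2/\pi)\E|\Gamma|^2\}^{1/2}$. This is the lower bound in \eqref{eq:w}.

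Proposition~\ref{prop:process}(a) with $t=0$ and $\delta=1$, together with \eqref{eq:w}, yields
\[
\E Z_n=\Oh\big(\gamma_n+s_n\sqrt{\ell_n}+L_n\ell_n/\sqrt n\big).
\]
If $n\gamma_n^2>L_n^2\ell_n$, then $k_n\le\log(e+1)$, and so $\E Z_n=\Oh(\sqrt{n\rho_n})$.

\paragraph{Step 3: the Poisson regime.}
Suppose that $p=\gamma_n^2/L_n^2$ satisfies $np\le\ell_n$. Write $\ell=\ell_n$, $k=k_n$ and $\xi_f=\xi_{n,f}/L_n$, so that $|\xi_f|\le1$ and $P(|\xi_f|^2)\le p$.

Draw an array of independent variables with law $P$, having $n$ rows of length $\lceil e^{4\ell}\rceil$. Let $m$ be its number of entries and $Q$ its empirical distribution. Choose one entry uniformly in each row, independently. The chosen entries are independent with law $P$, so we may take them to be $X_1,\ldots,X_n$.

Since $n\le e^\ell$, we have $nm^{-1/2}J(1)=\Oh(\sqrt{n\ell}\,e^{-2\ell})=\Oh(e^{-\ell})$. Put $V=n\supf Q(|\xi_f|^2)$. Lemma~\ref{lem:chain}, at sample size $m$ and with $\bar\sigma\le1$, gives
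\begin{equation}\label{eq:array}
\E\supf|nQ(\xi_f)|=\Oh(e^{-\ell}),\qquad \E V\le np+\Oh(e^{-\ell}).
\end{equation}
Condition on the array and write $\E'$ for the conditional expectation. By \eqref{eq:cover}, the class $\{\xi_f\}$ has a net for $Q$ of radius $1/(n\sqrt m)$ and size at most $N_0$, where $N_0$ is deterministic and $\log N_0=\Oh(\ell)$. Each $\xi_f$ is within $1/n$ of its approximant at every entry of the array. Their sums over the sample therefore differ by at most one.

The vector $S_f=\sum_i\xi_f(X_i)-nQ(\xi_f)$ is conditionally a sum of independent centered vectors of norm at most $2$, whose second moments add up to at most $V$. For $\lambda>0$ and $0\le y\le2$, we have $e^{\lambda y}-1-\lambda y\le y^2e^{2\lambda}$. By (I3), $\E'e^{\lambda|S_f|}\le2\exp(Ve^{2\lambda})$. Sum over the net, apply Jensen's inequality and take $\lambda=k/2$:
\[
\E'\supf\Big|\sum_i\xi_f(X_i)\Big|\le1+\supf|nQ(\xi_f)|+\frac2k\{\log(2N_0)+e^kV\}.
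\]
By \eqref{eq:array} and the definition of $k$, we have $e^k\E V\le enp+\ell+\Oh(1)=\Oh(\ell)$. As $\ell/k\ge1$, the right-hand side has expectation $\Oh(\ell/k)$. Thus $\E Z_n=\Oh\{L_n\ell_n/(k_n\sqrt n)\}=\Oh(\sqrt{n\rho_n})$.

In both regimes, Markov's inequality gives $R_n=\Op(\rho_n)$. Finally, $Z_n\le\sqrt n\,L_n$ gives $R_n=\Op(L_n^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:simple}}

If $s_n=\oh(w_n)$, Chebyshev's inequality gives $W_n/w_n\to1$ in probability, and the first claim follows from Theorem~\ref{thm:main}(ii). Next, $w_n^2=\E W_n^2-\var(W_n)\ge\gamma_n^2-s_n^2$. Under the second hypothesis, this and \eqref{eq:w} give $w_n\sim\gamma_n$, so the first claim applies. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

The variable $Z_n$ is the supremum of $\G_n(u^\T\xi_{n,f})$ over $f\in\Fc$ and $u$ in a countable dense subset of the unit sphere. Put $b=\Lambda/\sqrt n$. By (I4), with probability at least $1-2e^{-x}$,
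\[
|Z_n-\E Z_n|\le s_n\sqrt{2x}+2\sqrt{bx\,\E Z_n}+bx\le s_n\sqrt{2x}+\tfrac\delta4\,\E Z_n+5bx/\delta .
\]
Proposition~\ref{prop:process}(a) gives $|\E Z_n-w_n|\le\delta w_n/2+CbH/\delta$. Hence $|Z_n-w_n|\le D$, and \eqref{eq:sandwich} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:unbounded}}

The hypothesis on $\lambda_n^-$ forces $d_n\le n$ for large $n$. Let $\Xc'$ be the set where $\supf|\xi_{n,f}|\le\Lambda_n$, $q_n\le n^3$ and $F\le n\|F\|_P$. By Markov's inequality, $nP(\Xc\setminus\Xc')\to0$, so the sample lies in $\Xc'$ with probability tending to one. Put $\xi_f'=\xi_{n,f}\one_{\Xc'}$. Since $P(\xi_{n,f})=0$, the Cauchy--Schwarz inequality gives $|P(\xi_f')|\le\gamma_nP(\Xc\setminus\Xc')^{1/2}$. On the event just described,
\[
Z_n\le\supf|\G_n\xi_f'|+\gamma_n\{nP(\Xc\setminus\Xc')\}^{1/2}.
\]
The class $\{\xi_f'\}$ is bounded by $\Lambda_n$ and, by Lemma~\ref{lem:cover}, has an entropy level $\Oh(\ell_n')$. By Proposition~\ref{prop:process}(a) and~(b), the first term has expectation $\Oh(\gamma_n+s_n\sqrt{\ell_n'}+\Lambda_n\ell_n'/\sqrt n)$. Conclude with \eqref{eq:sandwich}. \qed

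\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: construction.}
We proceed in stages $m=1,2,\ldots$, starting from $d^{(1)}=1$. Given $d=d^{(m)}$, choose $n=n_m\ge3$, larger than $n_{m-1}$, so large that $\ell=\ell^*_n$ and $a_m=e^{-\ell}$ satisfy
\[
dp_n\le\frac1{m+1},\qquad d\log(2d)\,\ell\le\frac nm,\qquad a_m\le4^{-m},\qquad a_m^2\le\tfrac14a_{m-1}^2\,p_{n_{m-1}} .
\]
Requirements involving stage $m-1$ are void if $m=1$. Put $r=\lceil1/(dp_n)\rceil\ge m+1$ and $N_m=\lfloor a_m^{-3/2}\rfloor$. For $x\in[0,1/d)$, let $D_j(x)$ be the $j$th digit of $dx$ in base $r$. The functions of stage $m$ are
\[
f_{j,b}(x)=a_m\one\{x<1/d,\ D_j(x)=b\},\qquad 1\le j\le N_m,\quad 0\le b<r .
\]
Set $d^{(m+1)}=d\,r^{N_m}$. Let $\Fc$ be the union of all stages. For $n_m\le n<n_{m+1}$, let $h_n$ consist of the indicators of $d^{(m)}$ equal cells; for $n<n_1$, let $h_n=1$.

\paragraph{Step 2: conditions and parameters.}
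We have $q_n\equiv d_n$, so Condition~\ref{cond:q}(b) holds. Condition~\ref{cond:F} holds with $F=1$. Moreover,
\[
\sum_{f\in\Fc}f^2\le\sum_mN_ma_m^2\le\sum_m2^{-m}=1 .
\]
For any $Q$, at most $4/\eta^2$ functions thus have $\|f\|_Q>\eta/2$, and the others lie within $\eta$ of one another. Condition~\ref{cond:VC} follows with $v=2$ and $A=\sqrt5$.

From now on, $n=n_m$ and $m\to\infty$. Functions of earlier stages are constant on cells and have zero residual. The residual of $f_{j,b}$ is $f_{j,b}-(a_m/r)\one_{[0,1/d)}$. Residuals of later stages are bounded by $a_{m+1}$, where $a_{m+1}\le a_m/2$ and $da_{m+1}^2\le a_m^2/(2r)$. The suprema in \eqref{eq:param} are therefore attained at stage $m$. The scores of that stage have a single nonzero coordinate, so
\[
M_n=a_m(1-1/r),\qquad L_n^2=dM_n^2,\qquad s_n^2=\gamma_n^2=a_m^2(1-1/r)/r .
\]
Hence $\gamma_n^2/L_n^2=1/\{d(r-1)\}\sim p_n$ and $\ell\le\ell_n\le3\ell$. Define
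\[
\chi(\mu)=\sqrt{\mu\ell}+\frac{\ell}{\log(e+\ell/\mu)} .
\]
Changing $\mu$ or $\ell$ by a bounded factor changes $\chi$ by a bounded factor. So, with universal constants,
\begin{equation}\label{eq:rhochi}
\rho_n\asymp L_n^2\,n^{-2}\{1\vee\chi(np_n)\}^2 .
\end{equation}

\paragraph{Step 3: lower bound.}
Let $\nu$ be the number of sample points in $[0,1/d)$, let $\nu_{j,b}$ be the number of those with $D_j=b$, and put $\mu=\nu/r$. With probability tending to one, $n/(2d)\le\nu\le2n/d$. We condition on such a value of $\nu$; then $\mu\asymp np_n$. On the first cell, the fitted and optimal values for $f_{j,b}$ are $a_m\nu_{j,b}/\nu$ and $a_m/r$. With $T=\max_{j,b}(\nu_{j,b}-\mu)$, we get
\[
R_n\ge\frac{a_m^2T^2}{d\nu^2}\ge\frac{L_n^2T^2}{4n^2}.
\]
Put $x=\chi(\mu)/72$. By \eqref{eq:rhochi}, it suffices to show that $T\ge(1\vee x)/2$ with conditional probability tending to one, uniformly in $\nu$.

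If $x\le1$, then $\mu\le72^2/\ell\le1/2$ for large $m$. Some $\nu_{j,b}$ is at least one, so $T\ge1/2$.

If $x>1$, put $t=\lceil\mu+x\rceil$ and $y=t-\mu\in[x,2x]$. Since $\mu/\nu\to0$ and $\ell/\nu\to0$, we have $t<\nu$ for large $m$. The counts $\nu_{j,0}$, $j\le N_m$, are conditionally independent and binomial with parameters $\nu$ and $1/r$. The method of types \citep[Theorem~11.1.4]{ct} gives $\pr(\nu_{j,0}=t\mid\nu)\ge e^{-I}/(\nu+1)$, where
\[
I=t\log\frac t\mu+(\nu-t)\log\frac{\nu-t}{\nu-\mu}
\le y\log\Big(1+\frac y\mu\Big)+\frac{y^2}{\nu-\mu}\le3y\log\Big(1+\frac y\mu\Big).
\]
The first inequality uses $\log(1+z)\le z$. The second uses $z\le2\log(1+z)$ on $[0,1]$ and $\nu-\mu\ge\mu$. There are two cases.
\begin{itemize}
\item If $\mu\ge\ell$, then $y\le\sqrt{\mu\ell}/18$ and $I\le3y^2/\mu\le\ell/4$.
\item If $\mu<\ell$, the inequality $\log(e+z)\le2\sqrt z$ for $z\ge1$ gives $y\le\ell/\{12\log(e+\ell/\mu)\}$, and again $I\le\ell/4$.
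\end{itemize}
Consequently $\pr(T<x\mid\nu)\le\exp\{-N_me^{-\ell/4}/(n+1)\}$. This tends to zero, because $N_m=\lfloor e^{3\ell/2}\rfloor$ and $n\le e^\ell$. \qed

\paragraph{The threshold in Theorem~\ref{thm:main}(ii).}
Take $\ell_n^*=\log n$ and $p_n=\theta_n(\log n)/n$, where $1/\log n\le\theta_n\to0$. Along the subsequence, $W_n$ dominates the maximum of $N_m$ independent centered normal variables of variance $\gamma_n^2$. On the other hand, Lemmas~\ref{lem:cover} and~\ref{lem:chain} give $w_n\le CL_nJ(\gamma_n/L_n)=\Oh(\gamma_n\sqrt{\log n})$. Hence $w_n\asymp\gamma_n\sqrt{\log n}$, and $L_n\ell_n/(\sqrt n\,w_n)\asymp\theta_n^{-1/2}$ diverges as slowly as we wish. By Theorem~\ref{thm:lower}, $nR_n/w_n^2$ is at least of order $1/(\theta_n\log^2\theta_n)\to\infty$ with probability tending to one, whereas $W_n=\Op(w_n)$.

\section{Proof of Theorem~\ref{thm:MC}}

Let $b_f$ and $\hat b_f$ be the optimal and fitted coefficients of $g_n$, and put $\Sigma=P(g_ng_n^\T)$. The optimal intercept is $P(f)$, and $\hat\alpha_{n,f}=P_n(f)-P_n(g_n)^\T\hat b_f$. Hence
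\[
\hat\alpha_{n,f}-P(f)=P_n(\eps_{n,f})-P_n(g_n)^\T(\hat b_f-b_f).
\]
The Gram matrix of $h_n$ is block diagonal, so $|\Sigma^{1/2}(\hat b_f-b_f)|^2\le R_n$. Also $\E|\Sigma^{-1/2}P_n(g_n)|^2\le d_n/n$. By Theorem~\ref{thm:main}(i),
\[
\sqrt n\,\supf|\hat\alpha_{n,f}-P(f)|=\supf|\G_n\eps_{n,f}|+\Op\big(\sqrt{d_n\rho_n}\big).
\]
Since $q_n=1+g_n^\T\Sigma^{-1}g_n\ge1$, distances between residuals are at most those between scores. By Lemma~\ref{lem:cover} with $\Lambda=M_n$, the class $\{\eps_{n,f}\}$ has an entropy level $\Oh(\ell_n)$. The two claims follow from Proposition~\ref{prop:process}(a) and~(c). \qed

\section{Concentration inequalities used in the proofs}\label{app:quoted}

\begin{enumerate}
\item[(I1)] \emph{Matrix Chernoff bound} \citep[Theorem~5.1.1]{tropp}. If $q_n\le K$, then for $0<\delta<1$,
\[
\pr(\lambda_n^-\le1-\delta\ \text{ or }\ \lambda_n^+\ge1+\delta)\le2d_n\exp\{-n\delta^2/(3K)\}.
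\]
\item[(I2)] \emph{Gaussian concentration} \citep[Theorems~5.5 and~5.8]{blm}. Let $W$ be the supremum of a countable centered Gaussian family with variances at most $s^2$, and suppose that $\E W<\infty$. Then $\var(W)\le s^2$ and $\E e^{\lambda(W-\E W)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.
\item[(I3)] \emph{Exponential moments in Hilbert space} (\citealp{pinsak}; see also \citealp[Section~3]{pinelis}). For independent, centered, bounded random vectors $Y_i$ in a Euclidean space and $\lambda>0$,
\[
\E\cosh\Big(\lambda\Big|\sum_iY_i\Big|\Big)\le\exp\Big\{\sum_i\E\big(e^{\lambda|Y_i|}-1-\lambda|Y_i|\big)\Big\}.
\]
\item[(I4)] \emph{Talagrand's inequality} \citep{bousquet,kleinrio}. Let $Z=\sup_g\G_ng$ over a countable class of real functions with $P(g)=0$, $P(g^2)\le s^2$ and $|g|\le b\sqrt n$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
|Z-\E Z|\le\sqrt{2x(s^2+2b\,\E Z)}+bx .
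\]
\end{enumerate}

\end{document}
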